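# The Exact Noise Floor of the Released Model in DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Ertan and van Dijk proved that one epoch of DP-SGD with $M$ rounds stays far from perfect privacy when the noise multiplier $\sigma$ is below $1/\sqrt{2\ln M}$. Their adversary takes a maximum over all $M$ noisy updates. We ask whether the training dynamics can compute this maximum themselves, so that a floor persists when only the final model is released. For $L$-smooth losses, learning rate $\eta$ and $\lambda=\eta L$, we determine this floor with its exact constant:

$$
\sigma_*=\frac{\Delta}{\sqrt{2\Lambda\ln(M/\Lambda)}},\qquad
\frac1\Lambda=\begin{cases}\lambda\,(1-\lambda^2/4),&\lambda\le1,\\[2pt] 1-(1+\lambda)^{-2},&\lambda\ge1.\end{cases}
$$

Here $\Delta=1$ for Poisson subsampling and random allocation, and $\Delta=2$ for shuffling. Below $\sigma_*$, a one-dimensional periodic loss makes the final model asymptotically as revealing as the sampler allows. Above $\sigma_*$, the separation from random guessing vanishes for every smooth loss. The second statement holds in all dimensions if $\lambda\ge1$, and for smaller $\lambda$ at least up to dimension equal to the squared batch size. Reaching the exact constant requires using the noise injected *before* the sensitive round as well as the noise after it. For Poisson subsampling and random allocation, we also find the exact floor over polynomially many epochs.

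## 1 Introduction

DP-SGD [1] clips each gradient to norm $C$ and adds Gaussian noise of scale $C\sigma$ to each batch sum. Its privacy is described by a trade-off curve $f$ between the two errors of a membership test [9]. Ertan and van Dijk [11] summarize this curve by its *separation* $\kappa$, the largest distance from the random-guessing line. They show that over one epoch, $\kappa$ is bounded away from zero unless $\sigma\ge1/\sqrt{2\ln M}$. The reason is that a unit shift in one round stands out from the largest of $M$ noise values once $\sigma$ is smaller than this.

Their test reads every update, and they attribute the limitation to this visibility. A typical deployment publishes one model. The max test, however, needs only one bit of memory, namely whether some update has been unusually large. A non-convex loss can store that bit in the choice of a basin. This suggests our question: **how well can a smooth loss run the max test on the adversary's behalf, and what noise floor results?**

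The answer is governed by one number. Put

$$
\lambda=\eta L,\qquad a=\max\{1-\lambda,0\},\qquad \gamma=1+\lambda .
$$

A gradient step multiplies the distance between two trajectories by a factor between $a$ and $\gamma$. To isolate one round, the dynamics should contract earlier noise as fast as possible, and then expand the signal as fast as possible relative to later noise. In units of $\sigma^2$, the remaining noise variance is

$$
\Lambda=\underbrace{\sum_{i\ge1}a^{2i}}_{\text{past}}+\underbrace{\sum_{i\ge0}\gamma^{-2i}}_{\text{present and future}}=\frac1{1-a^2}+\frac1{\gamma^2-1}. \tag{1}
$$

This is the $\Lambda$ of the abstract. The calculation presumes that the loss knows when to switch from contraction to expansion, although the sensitive round is secret. We show that a single loss achieves it at every round, because the record's own gradient triggers the switch. We also show that no loss does better.

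Our contributions are the following.

- We construct a one-dimensional smooth loss whose final model attains the largest possible separation below $\sigma_*$.
- We prove a matching guarantee above $\sigma_*$ (Theorem 6.1). It covers Poisson subsampling, random allocation and fixed-size shuffling, and the learning rate may vanish as $M$ grows.
- We determine the floor for $M^\vartheta$ epochs, $0<\vartheta<1$, under the first two samplers (Theorem 6.4). It is exactly $\Lambda^{-1/2}$ times the classical detection threshold for sparse Gaussian mixtures.

**Organization.** Section 2 discusses earlier work. Sections 3 and 4 fix the mechanism and the adversary. Section 5 develops two testing lemmas. Section 6 states and proves the main results, with two technical arguments deferred to the appendices. Sections 7 and 8 discuss limitations and conclude.

## 2 Related Work

The Gaussian pair analyzed in [11] is the dominating pair for random allocation [8, 15]. Later work gives closed-form guarantees for this pair [12, 19] and points out that it does not dominate fixed-size shuffling [19]. These guarantees cover all iterates and do not depend on the loss. Chua et al. [7] attack shuffling by making all other gradients oppose the target's. We borrow that idea to obtain $\Delta=2$.

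Privacy amplification by iteration [14] shows that hiding the iterates helps for smooth convex losses. Kong and Ribero [18] and Chien and Li [6] extend the method to non-convex losses. It cancels a record's effect using noise from its own round onward. The amplification factor in [18] is the reciprocal of a truncation of the second sum in (1), with $\gamma$ the Lipschitz constant of the update. These bounds come without a matching attack, and our results show that the second sum alone gives the wrong constant when $\lambda<1$.

On the attack side, Annamalai [3] builds a loss whose final iterate encodes the likelihood-ratio test of the whole run. Its gradient is discontinuous. Cebere, Bellet and Papernot [5] audit hidden-state DP-SGD with adversarial non-convex landscapes, and observe that amplification occurs in some regimes and not in others. To our knowledge, no earlier work identifies the exact threshold at a given smoothness.

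Several of our tools are known. Steering one trajectory to a prescribed offset from another is the coupling behind Wang's shift Harnack inequality [20], developed in discrete time by Altschuler and Chewi [2]. Lemma 5.1 joins that coupling to the one underlying [14]. Lemma 5.2 is a total-variation form of the clone argument of Feldman, McMillan and Talwar [13]. The Lyapunov function in Appendix A is built from a quasi-potential in the sense of Freidlin and Wentzell [16]. The function $r_*$ in Theorem 6.4 is the detection boundary of Ingster [17] and Donoho and Jin [10], reparameterized.

## 3 Preliminaries

### 3.1 Sampling Mechanisms

There are $N=MB$ records. An epoch consists of batches $S_1,\dots,S_M$, drawn in one of three ways.

- **Poisson subsampling.** Each record joins each batch independently with probability $1/M$.
- **Random allocation.** Each record independently joins one uniformly chosen batch.
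- **Shuffling.** A uniform permutation of the records is cut into $M$ batches of size $B$.

Set $\Delta=1$ for the first two samplers and $\Delta=2$ for the third.

### 3.2 DP-SGD Mechanism

From a fixed $w_0\in\mathbb R^d$, DP-SGD computes

$$
w_t=w_{t-1}-\frac\eta B\Big(\sum_{i\in S_t}[\nabla\ell(w_{t-1};\xi_i)]_C-C\sigma z_t\Big),
$$

where the $z_t\sim\mathcal N(0,I_d)$ are independent and $[\cdot]_C$ is the projection onto the ball of radius $C$. Each $\nabla\ell(\cdot\,;\xi)$ is $L$-Lipschitz. In the coordinates $x=Bw/(\eta C)$, the update reads

$$
x_t=x_{t-1}+\sum_{i\in S_t}g_i(x_{t-1})+\sigma z_t,\qquad \|g_i\|\le1,\quad \operatorname{Lip}(g_i)\le\lambda/B. \tag{2}
$$

When $d=1$, every such family of functions $g_i$ comes from an $L$-smooth loss, by integration. A one-dimensional instance embeds in any dimension.

Write $\lambda_0=\min\{\lambda,1\}$. By (1), $\lambda\Lambda$ equals $4/(4-\lambda^2)$ for $\lambda\le1$ and $\lambda+1/(2+\lambda)$ for $\lambda\ge1$. Hence $1\le\lambda_0\Lambda\le4/3$. Also, $\Lambda$ decreases in $\lambda$ while $\lambda\Lambda$ increases, so changing $\lambda$ by a factor $1+o(1)$ changes $\Lambda$ by a factor $1+o(1)$.

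**Scope of analysis.** We let $M\to\infty$, allow all parameters to depend on $M$, and assume

$$
n:=M/\Lambda\to\infty,\qquad B/\ln M\to\infty. \tag{3}
$$

Let $\tau=(\ln M/B)^{1/4}\to0$. By Chernoff's bound, with probability $1-o(1)$,

$$
(1-\tau)B\le|S_t\setminus\{N\}|\le(1+\tau)B \tag{4}
$$

in every round of any run of at most $M^2$ rounds. We work on this event throughout.

## 4 Adversarial Model

As in [11], we use zero-out adjacency. The two datasets agree except in record $N$, the *target*, which one of them replaces by a *ghost* with zero gradient.

**Assumption 4.1 (Released-model adversary).** The adversary chooses the $L$-smooth loss, the initialization and the two datasets. It observes only the final iterate.

If $f$ is the trade-off curve between the two laws $P,Q$ of that iterate, then

$$
\operatorname{sep}(f)=\max_{\alpha\in[0,1]}\frac{1-\alpha-f(\alpha)}{\sqrt2}=\frac{\operatorname{TV}(P,Q)}{\sqrt2}.
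$$

We write $\kappa$ for the supremum of $\operatorname{sep}(f)$ over the adversary's choices. By convexity of total variation, an upper bound on $\kappa$ may condition on any randomness that has the same law under both hypotheses.

## 5 Hypothesis Testing over a Window

### 5.1 Hiding One Gradient in Past and Future Noise

Call $F:\mathbb R^d\to\mathbb R^d$ a *$\lambda$-step* if $F-\mathrm{id}$ is $\lambda$-Lipschitz. For $k\ge1$, define

$$
\Lambda_k=\sum_{i=1}^ka^{2i}+\sum_{i=0}^k\gamma^{-2i},\qquad
c_t=\begin{cases}a^{|t|}/\Lambda_k,&-k\le t<0,\\ \gamma^{-t}/\Lambda_k,&0\le t\le k.\end{cases} \tag{5}
$$

Then $\sum_t c_t^2=1/\Lambda_k$. Since $a\le1/\gamma$, we have $\Lambda_k\ge(1-\gamma^{-2k})\Lambda$.

**Lemma 5.1 (Two-sided coupling).** *Let $F_{-k},\dots,F_k$ be $\lambda$-steps, and let $v:\mathbb R^d\to\mathbb R^d$ be $\rho$-Lipschitz with $\|v\|\le\Delta$. From a fixed $x_{-k-1}$, run $x_t=F_t(x_{t-1})+\sigma z_t$. Let $P$ be the law of $x_k$, and let $Q$ be its law when $F_0$ is replaced by $F_0+v$. Let $\zeta,b>0$, and suppose that either $\lambda\ge1$ or*

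$$
\rho\,\gamma^k\sigma\sqrt k\,(2\sqrt d+b)\le\zeta\Delta/2. \tag{6}
$$

*Then there is a law $\tilde Q$ with $\operatorname{TV}(Q,\tilde Q)\le e^{-b^2/2}$ whose density $Y=d\tilde Q/dP$ satisfies, for all $p>1$,*

$$
\mathbb E_P[Y^p]\le e^{p(p-1)\mu^2/2},\qquad \mu=\frac{(1+\zeta)\Delta}{\sigma\sqrt{\Lambda_k}}. \tag{7}
$$

*Proof.* Let $x_t$ be the chain that uses $F_0+v$. From the same start and with the same noise, run

$$
y_t=F_t(y_{t-1})+u_t+\sigma z_t .
$$

We will choose each $u_t$ as a function of the earlier noise, with $\|u_t\|\le(1+\zeta)\Delta c_t$, so that $y_k=x_k$ except with probability $e^{-b^2/2}$.

This suffices, with $\tilde Q$ the law of $y_k$. Indeed, given their past, the vectors $\tilde z_t=z_t+u_t/\sigma$ are standard Gaussians shifted by at most $(1+\zeta)\Delta c_t/\sigma$. Integrating one round at a time bounds the $p$-th moment of their likelihood ratio as in (7). Moreover, $y_k$ is the output of the unmodified chain driven by $\tilde z$, so data processing gives (7).

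*Step 1: predict the gradient.* Assume first that $\lambda<1$. Let $\bar x_t$ be the noiseless trajectory, and put $\bar v=v(\bar x_{-1})$, a deterministic vector. The discrete Grönwall inequality gives

$$
\|x_{-1}-\bar x_{-1}\|\le\gamma^k\sigma Z,\qquad Z=\max_{t<0}\|z_{-k}+\dots+z_t\|.
$$

Doob's inequality gives $\mathbb EZ\le2\sqrt{kd}$, and $Z$ is a $\sqrt k$-Lipschitz function of the noise. By Gaussian concentration and (6), except with probability $e^{-b^2/2}$,

$$
\|v(x_{-1})-\bar v\|\le\zeta\Delta/2. \tag{8}
$$

*Step 2: move in advance.* Put $\theta_{-k-1}=0$ and $\theta_t=a\theta_{t-1}+c_t$ for $t<0$. This sequence is nondecreasing because $c_t$ is nondecreasing on $t<0$. Also,

$$
\theta_{-1}=\frac{1}{\Lambda_k}\sum_{i=1}^ka^{2i-1}\le1,\qquad 1-a\theta_{-1}=\sum_{t=0}^k\gamma^{-t}c_t=:c_+\ge\frac12 .
$$

For $t<0$, choose $u_t$ so that $y_t-x_t=\theta_t\bar v$. This choice does not involve $z_t$. Since $F_t$ is a $\lambda$-step,

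$$
\|u_t\|\le(\theta_t-\theta_{t-1})\Delta+\lambda\theta_{t-1}\Delta=\Delta c_t .
$$

On the event (8), the gap between the two drifts in round $0$ satisfies

$$
\|(F_0+v)(x_{-1})-F_0(y_{-1})\|\le(1-\theta_{-1})\Delta+\lambda\theta_{-1}\Delta+\zeta\Delta/2\le(1+\zeta)\Delta c_+ .
$$

If $\lambda\ge1$, take $u_t=0$ for $t<0$. Then $y_{-1}=x_{-1}$ and $c_+=1$, so the final bound holds surely.

*Step 3: close the gap.* For $t\ge0$, let $u_t$ be the gap between the drifts of $x$ and $y$ in round $t$, projected onto the ball of radius $(1+\zeta)\Delta c_t$. Each $F_t$ is $\gamma$-Lipschitz. By induction, the gap in round $t$ has norm at most $(1+\zeta)\Delta\sum_{s=t}^k\gamma^{t-s}c_s$. In round $k$ it is removed entirely, so $y_k=x_k$. ∎

### 5.2 Hiding the Window among Others

**Lemma 5.2 (Clones, after [13]).** *Labels $1,\dots,\nu$ are placed in $\nu$ slots in uniformly random order. The slots act on a state one after another. Slot $j$, when it holds label $i$, draws the next state from a density $K_j(x,i)$, where $x$ is the current state. A second experiment uses label $0$ in place of label $1$. Suppose that $R>1$ and*

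$$
\int\big(K_j(x,e)-R\,K_j(x,i)\big)_+\le\delta\qquad\text{for all } j,\ x,\ e\in\{0,1\},\ i\ge2 .
$$

*Then the two final states are within total variation $\sqrt{R/\nu}+2\nu\delta/R$.*

*Proof.* Suppress $j$ and $x$, and put $\bar K=(K(0)+K(1))/(2R)$. By convexity, $\int(\bar K-K(i))_+\le\delta/R$. For $i\ge2$, replace $K(i)$ by $\bar K+c\,(K(i)-\bar K)_+$, where $c\in[0,1]$ makes the total mass one. This moves each kernel by at most $\delta/R$ in total variation, and each experiment by at most $\nu\delta/R$.

Now each label $i\ge2$ acts as label $0$ with probability $1/(2R)$, as label $1$ with probability $1/(2R)$, and otherwise through a residual kernel. These coins do not depend on the state, so toss them in advance. Condition on the set of labels that act as $0$ or $1$. Its size is $J\sim\operatorname{Bin}(\nu-1,1/R)$.

Because the order is uniform, the output is a common post-processing of the number of ones. This number is $1+\operatorname{Bin}(J,\frac12)$ in one experiment and $\operatorname{Bin}(J,\frac12)$ in the other. Their total variation is the largest binomial probability, which is at most $(J+1)^{-1/2}$. Jensen's inequality and $\mathbb E[1/(J+1)]\le R/\nu$ finish the proof. ∎

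## 6 The Noise Floor of the Released Model

**Theorem 6.1 (Exact floor for one epoch).** *Assume (3), and consider one epoch under any of the three samplers. Let*

$$
\boxed{\ \sigma_*=\frac{\Delta}{\sqrt{2\Lambda\ln(M/\Lambda)}}\ }
$$

*(i) If $\limsup\sigma/\sigma_*<1$, then in every dimension $\kappa\to1/\sqrt2$ for random allocation and shuffling, and $\kappa\to(1-1/e)/\sqrt2$ for Poisson subsampling.*

*(ii) If $\liminf\sigma/\sigma_*>1$, then $\kappa\to0$, provided that*

$$
\mathbf 1\{\lambda<1\}\,\lambda^2d=o(B^2\ln n). \tag{9}
$$

Condition (9) holds whenever $\lambda\ge1$ or $d\le B^2/\lambda^2$.

**Corollary 6.2 ($(\varepsilon,\delta)$-DP implication).** *Fix $\varepsilon<\infty$ and $\delta<1$, with $\delta<1-1/e$ for Poisson subsampling. In case (i), for large $M$ there is an $L$-smooth loss whose released model is not $(\varepsilon,\delta)$-DP. In case (ii), the released model is $(0,o(1))$-DP for every $L$-smooth loss.*

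The first claim holds because the test constructed below has vanishing type I error. The second restates (ii).

### 6.1 A Loss That Runs the Max Test

For $0<h\le2$, let $\phi$ be the odd, $2h$-periodic function with

$$
\phi(x)=-\min\{\lambda_0x,\ \lambda(h-x)\},\qquad 0\le x\le h .
$$

It is $\lambda$-Lipschitz, and $|\phi|\le2$. It pulls toward the *wells* $2h\mathbb Z$, which are separated by *barriers* at the odd multiples of $h$. The map $x+\phi(x)$ has slope $a$ around a well and slope $\gamma$ around a barrier.

Take $d=1$, $x_0=0$ and $g_N\equiv1$. For Poisson subsampling and random allocation, give every other record $g_i=\phi/((1+\tau)B)$. By (4), conditionally on the batches,

$$
x_t=F_t(x_{t-1})+s_t+\sigma z_t,\qquad F_t(x)=x+\beta_t\phi(x),\qquad 1-2\tau\le\beta_t\le1. \tag{10}
$$

The *kick* $s_t$ equals $1$ in rounds containing the target and $0$ otherwise. Each $F_t$ is odd and nondecreasing, and it commutes with translation by $2h$.

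For shuffling, pick $U\in2h\mathbb Z\cap[B-6,B-2]$, and give every other record $g_i=(\phi-U)/B$. Then $|g_i|\le1$. By periodicity, $x_t+tU$ obeys (10), and we rename it $x_t$. There is one kick, in the round containing record $N$. It equals $U/B+1\to2$ for the target and $U/B\to1$ for the ghost.

The next lemma shows that noise alone rarely carries the chain out of a well. Its proof is in Appendix A.

**Lemma 6.3 (Confinement).** *Fix $0<\zeta<1/10$. Run (10) without kicks, with $\beta_t\in[1-\zeta,1]$, $\sigma\le\bar\sigma$ and $|x_0|\le(1-2\zeta)h$. Put $H=h^2/(2\Lambda\bar\sigma^2)$, and let $T_{\rm ex}$ be the first time that $|x_t|\ge(1-\zeta)h$. Then, with $C_\zeta$ depending only on $\zeta$,*

$$
\Pr[T_{\rm ex}\le T]\le\Big(1+\frac{C_\zeta T}{\Lambda}\Big)e^{-(1-6\zeta)H}+\mathbf 1\{|x_0|>\zeta h\}\,e^{-\zeta^2H}.
$$

*If $x_0=0$, then also $\mathbb E[x_t^2;\,T_{\rm ex}>t]\le h^2/(\zeta H)$ for all $t$.*

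*Proof of Theorem 6.1(i).* Choose $\epsilon\in(0,1)$ such that $\sigma\le\bar\sigma:=(1-\epsilon)\sigma_*$ for large $M$. Set $h=\Delta/(1+4\zeta)$, so that

$$
H=\frac{\ln n}{(1-\epsilon)^2(1+4\zeta)^2}.
$$

Fix $\zeta$ small enough that $(1-6\zeta)H\ge(1+\epsilon)\ln n$. By Lemma 6.3, an unkicked chain that starts within $(1-2\zeta)h$ of a well stays within $(1-\zeta)h$ of it for $M$ rounds, with probability $1-o(1)$. By the second-moment bound, if the first kick occurs in round $j$, then $x_j-s_j\to0$ in probability, uniformly in $j$.

The test declares the target present when $x_M>h$.

Suppose the target is sampled. Its first kick tends to $\Delta=(1+4\zeta)h$, which is at distance $(1-4\zeta)h$ from the well $2h$. Without further kicks the chain stays above $h$ with probability $1-o(1)$. Further kicks only raise it, by monotonicity.

Under the ghost, either there is no kick, or the sampler is shuffling and the kick tends to $1=(1+4\zeta)h/2<(1-2\zeta)h$. In both cases $x_M<h$ with probability $1-o(1)$.

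The total variation is therefore at least the probability that record $N$ is sampled, minus $o(1)$. It never exceeds that probability, which is $1$ for random allocation and shuffling and tends to $1-1/e$ for Poisson subsampling. ∎

### 6.2 Separation Upper Bound

*Proof of Theorem 6.1(ii).* We may assume that $\sigma=(1+\epsilon)\sigma_*$ for a fixed $\epsilon>0$. Any excess noise can be split off and conditioned on, which only adds a constant vector to each update map. By (2) and (4), every update map is a $\lambda'$-step for some $\lambda'=(1+o(1))\lambda$ with $\lambda'\ge\lambda$.

*Step 1: one window.* Let $k=\lceil K\Lambda\rceil$ for a large constant $K$. We apply Lemma 5.1 with $\lambda'$ in place of $\lambda$, with $\rho=2\lambda/B$ and with $b=B$.

If $\lambda'<1$, then $(1+\lambda')^k=O(1)$ and $\sigma\sqrt k=O(1/\sqrt{\ln n})$. By (9), the left side of (6) is

$$
O\!\left(\frac{\lambda(\sqrt d+B)}{B\sqrt{\ln n}}\right)=o(1),
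$$

so the lemma applies. In all cases $(1+\lambda')^k\ge(1+\lambda_0)^{K/\lambda_0}\ge2^K$, and hence

$$
\mu^2\le\frac{(1+\zeta)^2(1+o(1))}{(1+\epsilon)^2(1-4^{-K})}\,2\ln n .
$$

Fix $\zeta$ and $K$ so that $\mu^2\le2r\ln n$ for a constant $r<1$, and fix $p>1$ with $pr<1$. For any $R$ of order $n$, Markov's inequality gives

$$
\int(Q-RP)_+\le e^{-B^2/2}+\tilde Q(Y>R)\le e^{-B^2/2}+R^{1-p}n^{p(p-1)r}=o(1). \tag{11}
$$

This bound is uniform in the loss and in the state at the start of the window.

*Step 2: slots.* Put $m=2k+1$ and $\nu=\lfloor M/m\rfloor-1$, so that $\nu$ has order $n$. Split the rounds $k+1,\dots,k+\nu m$ into $m$ *classes* by their residue modulo $m$. Within a class, the $\nu$ windows $[t-k,t+k]$ are consecutive, disjoint and contained in $[1,M]$. A uniform round belongs to no class with probability at most $2m/M=o(1)$.

*Step 3: random allocation.* Condition on the batches of the other records and on the class containing record $N$. The windows of that class are the slots of Lemma 5.2. Label $1$ adds $g_N$ to the central round of its window, and all other labels add nothing. Rounds outside the windows are common pre- and post-processing.

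Take $R=\nu/K'$ for a constant $K'$. By (11) and Lemma 5.2, the total variation is at most $K'^{-1/2}+o(1)$. Since $K'$ is arbitrary, $\kappa\to0$.

*Step 4: shuffling.* Number the seats in each batch. Condition on the class and the seat number of record $N$. These single out $\nu$ seats, one in the central round of each window. Condition also on the occupants of all other seats.

The remaining $\nu$ records are then in uniformly random order. Use them as labels, with the target as label $1$ and the ghost as label $0$. Changing a label changes one update map by a function $v$ with $\|v\|\le2=\Delta$ and $\operatorname{Lip}(v)\le2\lambda/B$. We conclude as in Step 3.

*Step 5: Poisson subsampling.* Condition on the batches of the other records. Let $P_i$ be the output law when $g_N$ is added to $i$ independent uniform rounds, counted with multiplicity. Conditioning on $i-1$ of these rounds increases $\lambda'$ by at most $(i-1)\lambda/B$. Step 3 therefore gives $\operatorname{TV}(P_i,P_{i-1})\to0$ for each fixed $i$.

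Given that the target is sampled exactly $i$ times, the output law is within $i^2/M$ of $P_i$. The number of times it is sampled has mean one, and the ghost gives $P_0$. Hence $\kappa\to0$. ∎

**Interpretation.** For fixed $\lambda$, the floor is asymptotically $\Delta/\sqrt{2\ln M}$ times $\Lambda^{-1/2}$. The table compares this factor with the one obtained by ignoring past noise.

| $\eta L$ | 0.01 | 0.1 | 0.5 | 1 | 2 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Exact factor $\Lambda^{-1/2}$ | 0.100 | 0.316 | 0.685 | 0.866 | 0.943 | 1 |
| Without past noise, $\sqrt{1-\gamma^{-2}}$ | 0.140 | 0.417 | 0.745 | 0.866 | 0.943 | 1 |

At the textbook step size $\eta=1/L$, the floor for Poisson subsampling is only about 13% below the threshold of [11]. Under shuffling it is above that threshold once $\eta L\ge0.26$. Small steps change its order: for $\eta L=M^{-1/2}$, the floor is asymptotically $\Delta M^{-1/4}/\sqrt{\ln M}$.

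### 6.3 Extension to Many Epochs

The behavior of separation over many epochs is left open in [11]. For the released model, the same constant $\Lambda$ governs it. Define

$$
r_*(\vartheta)=\max_{1<p\le2}\frac{p-1-\vartheta}{p(p-1)}=
\begin{cases}(\sqrt{1+\vartheta}-\sqrt\vartheta)^2,&0<\vartheta\le1/3,\\[2pt] (1-\vartheta)/2,&1/3\le\vartheta<1.\end{cases} \tag{12}
$$

The maximum is attained at $p=\min\{2,\ 1+\vartheta+\sqrt{\vartheta+\vartheta^2}\}$.

**Theorem 6.4 (Exact floor for many epochs).** *Fix $\lambda>0$, $\vartheta\in(0,1)$ and $r>0$, and assume (3). Run $E=\lceil M^\vartheta\rceil$ independently sampled epochs of Poisson subsampling or random allocation, with $\sigma=1/\sqrt{2r\Lambda\ln M}$. Then*

$$
\boxed{\ r>r_*(\vartheta)\ \Longrightarrow\ \kappa\to\tfrac1{\sqrt2},\qquad\quad r<r_*(\vartheta)\text{ and (9)}\ \Longrightarrow\ \kappa\to0.\ }
$$

*Proof.* The first implication is proved in Appendix B. It uses the loss of Section 6.1 with a more distant barrier, so that the final position counts barrier crossings.

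For the second, fix $r'\in(r,r_*)$. As in Step 1 of Section 6.2, Lemma 5.1 applies with a constant $k$ and with $\mu^2\le2r'\ln M$. Replacing $Q$ by $\tilde Q$ in the windows that contain the target costs $O(Ee^{-B^2/2})=o(1)$ in total variation. By (12), there is $p\in(1,2]$ such that

$$
\mathbb E_P|Y-1|^p\le2M^{p(p-1)r'}=o(M^{p-1}/E). \tag{13}
$$

We use the squared Hellinger distance $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It satisfies

$$
\operatorname{TV}^2\le\mathsf H^2\le\mathbb E_P|dP'/dP-1|^p .
$$

Bounds on $\mathsf H^2$ that are uniform in the current state add up along a Markov chain, because the corresponding lower bounds on the affinity $1-\mathsf H^2/2$ multiply. Condition on the batches of the other records.

*Random allocation.* Except with probability $2mE/M=o(1)$, the target lies in a class in every epoch. Condition on these classes. In one epoch, the likelihood ratio of the window endpoints is $\nu^{-1}\sum_jY_j$, where the $Y_j-1$ are martingale differences under the ghost. The von Bahr–Esseen inequality [4] states that martingale differences satisfy $\mathbb E|\sum X_j|^p\le2\sum\mathbb E|X_j|^p$ for $1\le p\le2$. Since $\nu$ has order $M$, (13) shows that each epoch contributes $o(1/E)$ to $\mathsf H^2$.

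*Poisson subsampling.* Form the $m$ classes over all $EM$ rounds. The target appears outside them with probability at most $2m/M$. Switch it on in one class at a time, conditioning on its participation in the other classes. Each window has likelihood ratio $1+(Y-1)/M$, so by (13) it contributes $o(1/(EM))$ to $\mathsf H^2$. Each of the $m=O(1)$ switches therefore costs $o(1)$ in total variation. ∎

## 7 Discussion and Future Directions

**Is the dimension condition needed?** We do not know. It is used only to predict the target's gradient at the start of a window. If (9) fails, one can omit Steps 1 and 2 of Lemma 5.1 and set $a=0$ in (5). The same proofs then give privacy with $1/(1-\gamma^{-2})\ge\Lambda/2$ in place of $\Lambda$. In this regime, which requires both $\eta L<1$ and $d\gg B^2$, we locate the floor only within a factor $\sqrt2$.

**What the thresholds certify.** Our results are first-order asymptotics for separation. They are not an accountant for finite $M$, and they do not address $\delta\ll1/M$. At that scale the rare event that the target lands in the last few rounds matters.

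**How natural is the worst-case loss?** Its wells are spaced of order $\eta C/B$ apart in the original coordinates. Smoothness permits this, but a fixed bound on third derivatives would not. The floor under such a bound is an open question.

## 8 Conclusion

A smooth loss can run the max test and store the result in the final model. Doing so multiplies the effective noise variance by $\Lambda$, and under (9) no loss does better. The noise floor of Ertan and van Dijk therefore survives the hiding of iterates, at a height determined by the product of learning rate and smoothness.

## A Proof of Lemma 6.3

We first bound the noise energy needed to climb out of a well.

**Lemma A.1 (Energy inequality).** *Let $0\le a<1<\gamma$ be arbitrary, and put $A=1/(1-a^2)$ and $D=1/(\gamma^2-1)$. On $[0,1]$, let $G(y)=\max\{ay,\ 1-\gamma(1-y)\}$. Let $V$ be the even function with $V(0)=0$ and*

$$
V'(y)=\min\{y/A,\ (1-y)_+/D\},\qquad y\ge0,
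$$

*so that $V(1)=1/(2(A+D))$. Then, for $y\in[0,1]$ and $u\in\mathbb R$,*

$$
V(G(y)+u)\le V(y)+\tfrac12u^2-\tfrac12(au-b)^2, \tag{14}
$$

*where $b=y/A$ if $G(y)=ay$, and $b=a(1-y)/(\gamma D)$ otherwise.*

*Proof.* The branches of $G$ meet at $y_0=(\gamma-1)/(\gamma-a)$, and those of $V'$ meet at $y_1=(\gamma^2-1)/(\gamma^2-a^2)$. These points satisfy

$$
y_1=y_0\,\frac{\gamma+1}{\gamma+a}\ge y_0,\qquad 1-y_1=(1-y_0)\frac{1+a}{\gamma+a}\ge\frac{1-y_0}\gamma .
$$

The function $V'$ is Lipschitz with slope at most $1/A$.

If $y\le y_0$, then $V(y)=y^2/(2A)$ and $V(ay+u)\le(ay+u)^2/(2A)$. The last expression equals the right side of (14).

If $y>y_0$, put $y'=1-(1-y)/\gamma\ge y_1$ and $p_0=(1-y)/(\gamma D)$. Then $V'(y')=p_0=y'-G(y)$, and

$$
V(y')-V(y)\le\int_y^{y'}\frac{1-s}D\,ds=\frac{p_0^2}2 .
$$

Expanding around $y'$ gives

$$
V(G(y)+u)\le V(y)+\frac{p_0^2}2+p_0(u-p_0)+\frac{1-a^2}2(u-p_0)^2,
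$$

which is (14). ∎

*Proof of Lemma 6.3.* By scaling, take $h=1$. Apply Lemma A.1 with

$$
\tilde a=1-(1-\zeta)\lambda_0\ge\zeta,\qquad \tilde\gamma=1+(1-\zeta)\lambda,
$$

and write $\tilde\Lambda=A+D$. Then $D\le A$, $\ \Lambda\le\tilde\Lambda\le\Lambda/(1-\zeta)^2$, and $|F_t(x)|\le G(|x|)$ for $|x|\le1$.

*Step 1: a drift inequality.* Put $\Theta=\bar\sigma^2/(1-\zeta)$, $\ \Psi=e^{V/\Theta}$ and $q=\sigma^2/\Theta\le1-\zeta$. Insert $u=\sigma z$ in (14) and evaluate the Gaussian integral:

$$
\mathbb E\,\Psi(G(y)+\sigma z)\le\Gamma\,\Psi(y)\exp\Big(-\frac{b^2}{2\Theta}\cdot\frac{1-q}{1-q/A}\Big),\qquad\Gamma=(1-q/A)^{-1/2}.
$$

Bernoulli's inequality gives $\Gamma\le\zeta^{-1/(2A)}\le\zeta^{-1/\tilde\Lambda}$.

For $y\le1-\zeta$, we have $b^2/2\ge\zeta^4V(y)/\tilde\Lambda$. On the first branch this holds because $b^2/2=V(y)/A$. On the second, $\tilde\gamma D\le1+D\le\tilde\Lambda$ gives $b\ge\zeta^2/\tilde\Lambda$, while $V\le1/(2\tilde\Lambda)$.

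With $\omega=\zeta^5/\tilde\Lambda$, the weighted AM–GM inequality now yields

$$
\mathbb E\,\Psi(G(y)+\sigma z)\le\Gamma\,\Psi(y)^{1-\omega}\le\Psi(y)+\omega\,\Gamma^{1/\omega}\le\Psi(y)+C_\zeta/\Lambda,
$$

where $C_\zeta=\zeta^{-1/\zeta^5}$. For $|x|\le1-\zeta$, we have $|F_t(x)|=G(y)$ for some $y\le|x|$. Since $\Psi$ is even and nondecreasing in $|x|$, it follows that $\mathbb E\,\Psi(F_t(x)+\sigma z)\le\Psi(x)+C_\zeta/\Lambda$.

*Step 2: optional stopping.* Consequently,

$$
\Pr[T_{\rm ex}\le T]\le\frac{\Psi(x_0)+C_\zeta T/\Lambda}{\Psi(1-\zeta)} .
$$

The first claim follows from three estimates.

- Since $V(y)/y^2$ is nonincreasing, $V(1-\zeta)/\Theta\ge(1-\zeta)^5H\ge(1-5\zeta)H$.
- Since $2A\ge\Lambda$, we have $V(\zeta)/\Theta\le2\zeta^2H\le\zeta H$.
- Since $V'\ge\zeta/\tilde\Lambda$ on $[1-2\zeta,1-\zeta]$, we have $(V(1-\zeta)-V(1-2\zeta))/\Theta\ge\zeta^2H$.

*Step 3: the second moment.* For $|x|\le1-\zeta$ we have $|\phi(x)|\ge\zeta\lambda_0|x|$, and hence $|F_t(x)|\le(1-\zeta\lambda_0/2)|x|$. By induction from $x_0=0$,

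$$
\mathbb E[x_t^2;\,T_{\rm ex}>t]\le\frac{2\sigma^2}{\zeta\lambda_0}\le\frac1{\zeta H}. \qquad ∎
$$

## B Proof of the Lower Bound in Theorem 6.4

Let $r>r_*(\vartheta)$ and $T=EM$. Choose $h\in[1,2]$ such that

$$
\vartheta-r(h-1)^2>\max\Big\{0,\ \frac{1+\vartheta-rh^2}2\Big\}. \tag{15}
$$

If $r<\vartheta$, then $h=2$ works, because $r>(1-\vartheta)/2$. If $r\ge\vartheta$, then (12) gives $r>1/3$ and $\sqrt r>\sqrt{1+\vartheta}-\sqrt\vartheta$, so $h=\max\{1,\sqrt{(1+\vartheta)/r}\}$ works.

Use the loss of Section 6.1 with this $h$, and condition on the batches. Let $x_t$ be the chain (10) without kicks, which is the run under the ghost.

**Step 1: The chain forgets its position modulo $2h$.** From any state, one step lands at distance at least $\sigma$ from every barrier with probability at least $1/4$. Suppose that afterwards $|z_t|\le\lambda_0/8$ in each round. Let $y$ be the distance to the nearest well. Whenever $\min\{y,h-y\}\ge\sigma/2$, one round decreases $y$ by at least $\frac{\lambda_0}4\min\{y,h-y\}$. After $O(\ln(1/\sigma))$ such rounds, the chain is within $\sigma$ of a well.

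This event has probability $\sigma^{O(1)}=(\ln M)^{-O(1)}$. After one more round, the laws modulo $2h$ reached from all such states share a component of constant mass. Hence there is $K=(\ln M)^{O(1)}$ such that each of the following holds except with probability $M^{-10}$:

- any given $K$ consecutive rounds include a visit within $\sigma$ of a well;
- two suitably coupled chains with arbitrary starts agree modulo $2h$ after $K$ rounds.

**Step 2: Under the ghost, the chain diffuses slowly.** Let $2hI_t$ be the well nearest to $x_t$, and put $X_t=I_t-I_{t-1}$. Then $|X_t|\le1+\sigma|z_t|$, and $X_t$ is a function of $z_t$ and of $x_{t-1}$ modulo $2h$.

If $X_t\ne0$, then, outside an event of probability $M^{-10}$, the chain was within $\sigma$ of a well at one of the previous $K$ times and has since exited. Apply Lemma 6.3 from each of these times, with $H=rh^2\ln M$ and arbitrarily small $\zeta$. Truncating at $|z_t|\le\ln M$ gives

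$$
\mathbb EX_t^2\le M^{-rh^2+o(1)}+M^{-9}.
$$

A chain started at a well has increments $X_t$ of mean zero, since the maps $F_t$ are odd. Step 1 therefore gives $|\mathbb E[X_sX_t]|=O(M^{-10})$ whenever $|t-s|>K+1$. Applying Cauchy–Schwarz to the remaining pairs,

$$
\mathbb EI_T^2\le M^{1+\vartheta-rh^2+o(1)}+o(1). \tag{16}
$$

**Step 3: A lead is never lost.** Let $x'_t$ use the same noise, the target's kicks, and an extra drift $M^{-2}$ in every round. The extra drift changes the law of the target's run by at most $M^{-2}\sqrt T/\sigma=o(1)$ in total variation. By monotonicity and periodicity, the lead

$$
W_t=\lfloor(x'_t-x_t)/(2h)\rfloor
$$

is nondecreasing in $t$.

**Step 4: Each kick may increase the lead.** Fix $\epsilon>0$. We show that, whatever the past, a window of $O(\ln M)$ rounds around a kick increases $W$ with probability at least $M^{-r(h-1)^2-\epsilon}$. Index the round of the kick as $0$.

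Consider first a deterministic system with $\beta_t=1$ and update map $F=\mathrm{id}+\phi$. Start it at $0$ at time $-k-1$, and replace the noise by

$$
u_t=(h-1+\zeta)c_t,\qquad |t|\le k,
$$

with $c_t$ as in (5). Choose constants $\zeta$ small and $k$ large so that $\sum u_t^2=(h-1+\zeta)^2/\Lambda_k$ is less than both $h^2/\Lambda$ and $((h-1)^2+\epsilon/(2r))/\Lambda$.

Without the kick, this system ends in $[0,h)$. Indeed, by Lemma A.1, rescaled, reaching $h$ requires $\sum u_t^2\ge h^2/\Lambda$.

With the kick, it ends above $h$. To see this, call its trajectory $y_t$. We have $F(y)\ge ay$ for $y\ge0$, and $F(y)\ge h+\gamma(y-h)$ for $y\le h$. If $y_t\le h$ for all $0\le t\le k$, then

$$
\gamma^{-k}(y_k-h)\ge1-h+\sum_{t<0}a^{|t|}u_t+\sum_{t\ge0}\gamma^{-t}u_t=\zeta>0,
$$

a contradiction. Once the trajectory is above $h$, it stays there.

Now return to the random chains. By Step 1, $x_{-k-1}$ is within $\sigma$ of a well with probability $M^{-o(1)}$. By periodicity and monotonicity, we may take that well to be $0$, take $W=0$, lower $x'_{-k-1}$ to $x_{-k-1}$, and ignore other kicks. By continuity, there is a constant $\zeta'>0$ such that, for large $M$, the event

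$$
|\sigma z_t-u_t|\le\zeta'\quad\text{for all }|t|\le k
$$

implies $|x_k|\le h-\zeta'$ and $x'_k\ge h+\zeta'$. This event is a translate of a symmetric box of Gaussian measure $1-o(1)$. Its probability is therefore at least

$$
(1-o(1))\exp\Big(-\frac{\sum u_t^2}{2\sigma^2}\Big)\ge(1-o(1))\,M^{-r(h-1)^2-\epsilon/2}.
$$

Lower $x'_k$ to $h+\zeta'$. With probability $1-o(1)$, the noise $\sigma|z_t|$ stays below any fixed positive constant for the next $O(\ln M)$ rounds. For a small enough constant, both $x_t$ and $x'_t-2h$ enter the linear part of $\phi$ around $0$ within $O(1)$ rounds and remain there. Their difference $e_t=x'_t-2h-x_t$ then obeys

$$
e_t=(1-\beta_t\lambda_0)e_{t-1}+M^{-2}.
$$

It becomes nonnegative within $O(\ln M)$ rounds, at which point the lead has increased.

**Step 5: Concluding.** Under either sampler, with probability $1-o(1)$, at least $E/2$ kicks have disjoint windows inside $[1,T]$. By Step 4 and a binomial tail bound, for small $\epsilon$,

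$$
W_T\ge M^{\vartheta-r(h-1)^2-2\epsilon}
$$

with probability $1-o(1)$. Choose $\chi$ strictly between the two sides of (15), and then take $\epsilon$ small enough that this exponent exceeds $\chi$.

By (16), $x_T/M^\chi\to0$ in probability. Since $x'_T\ge x_T+2hW_T$, we have $x'_T/M^\chi\to\infty$ in probability. Thresholding the released model at $M^\chi$ makes both errors vanish, so $\kappa\to1/\sqrt2$. ∎
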